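\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Pc{\mathcal{P}}
\def\Tc{\mathcal{T}}
\def\Wc{\mathcal{W}}
\def\one{\mathbf{1}}
\def\bx{\mathbf{x}}
\def\bd{\mathbf{d}}
\def\eps{\varepsilon}
\def\dec{\mathrm{dec}}
\def\emp{\mathrm{emp}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Loss}{Loss}
\newcommand{\Step}[1]{\par\medskip\noindent\textsc{Step} #1.}
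\allowdisplaybreaks

\title{Mean field optimal stopping with uncontrolled state:\\ convergence at rate $1/N$ for almost every running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how fast the cooperative $N$-player stopping problem with uncontrolled state approaches the mean field problem of Cosso and Perelli. The terminal reward is smooth, and the coefficients are $C^{1,1}$ functions of the state and of a Hilbert-valued moment of the law. The diffusion may be degenerate and law dependent. We prove that, for almost every value of a constant running cost, the values converge at rate $1/N$ and the mean field stopping rule is $O(1/N)$-optimal. For $0<\alpha\le1$, the rate $N^{-(1+\alpha)/2}$ can fail only on a set of costs of Hausdorff dimension at most $\alpha$. With a positive interest rate, American put prices converge at rate $1/N$ for almost every strike. We then assume a quadratic growth condition in the cost, which we verify for two classes of non-degenerate problems. Under it, the extended value function is $C^{1,1}$ in the state and in the measure, across the free boundary. If moreover the drift and the diffusion are bounded and the data are continuous in time, the rate $1/N$ holds for every cost, and the mean field rule evaluated at the empirical measure is $O(1/N^2)$-optimal. Examples show that these rates and the dimension bound are optimal.
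\end{abstract}

\noindent\textbf{Keywords:} mean field optimal stopping; propagation of chaos; Gittins index; obstacle problem on the Wasserstein space; American option.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 49N80, 60K35, 35R35.

\section{Introduction}

Consider $N$ particles in $\R^d$, with independent initial conditions $\xi^i$ of law $\mu_0$ and independent Brownian motions $W^i$, which interact through their empirical measure:
\begin{equation}\label{particles}
\begin{cases}
dX^{i,N}_s=b(s,X^{i,N}_s,\mu^N_s)ds+\sigma(s,X^{i,N}_s,\mu^N_s)dW^i_s,\quad s\in[0,T],\\
X^{i,N}_0=\xi^i,
\end{cases}
\qquad \mu^N_s=\frac1N\sum_{j=1}^N\delta_{X^{j,N}_s}.
\end{equation}
A social planner observes the whole system and picks one stopping time for each particle. Stopping ends the collection of rewards but leaves the dynamics unchanged. The value $V^\lambda_N$ is the supremum, over $\tau=(\tau_1,\dots,\tau_N)$, of
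\[
J^\lambda_N(\tau)\ =\ \frac1N\sum_{i=1}^N\E\bigg[\int_0^{\tau_i}\big(f(s,X^{i,N}_s,\mu^N_s)-\lambda\big)ds+g(X^{i,N}_{\tau_i})\bigg],
\]
where $\lambda\in\R$ is a constant running cost. In the corresponding mean field problem, the state solves
\begin{equation}\label{MKV}
dX_s=b(s,X_s,\mu_s)ds+\sigma(s,X_s,\mu_s)dW_s,\qquad \mu_s=\P_{X_s},
\end{equation}
and the value is $V^\lambda=\sup_\tau\E[\int_0^\tau(f(s,X_s,\mu_s)-\lambda)ds+g(X_\tau)]$. Cosso and Perelli \cite{CP} solved this problem by means of an extended value function $\tilde V^\lambda(t,x,\mu)$. They proved that $V^\lambda=\int\tilde V^\lambda(0,x,\mu_0)\mu_0(dx)$ and that it is optimal to stop as soon as $\tilde V^\lambda(s,X_s,\mu_s)=g(X_s)$. They expected their problem to be the limit of the planner's problem, and left the convergence open.

We ask how far $V^\lambda_N$ is from $V^\lambda$, and how much the planner loses by using the mean field rule. That rule can be applied in a decentralized way, or with the empirical measure:
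\begin{align*}
\tau^{\dec}_i\ &=\ \inf\big\{s\in[0,T]\ \big|\ \tilde V^\lambda(s,X^{i,N}_s,\mu_s)=g(X^{i,N}_s)\big\},\\
\tau^{\emp}_i\ &=\ \inf\big\{s\in[0,T]\ \big|\ \tilde V^\lambda(s,X^{i,N}_s,\mu^N_s)=g(X^{i,N}_s)\big\}.
\end{align*}
We work under the smoothness assumptions of Section \ref{S:problems}. They are stronger than those of \cite{CP}, but include no ellipticity and nothing about the free boundary. The usual coupling then bounds the error
\[
\Ec_N(\lambda)\ :=\ \big|V^\lambda_N-V^\lambda\big|\ +\ \big(V^\lambda_N-J^\lambda_N(\tau^{\dec})\big)
\]
by $CN^{-1/2}$, the size of the fluctuations of $\mu^N$. In the expectation of a fixed smooth functional these fluctuations average out. The planner, however, sees them and can profit from them, and the order $N^{-1/2}$ does occur.

Our first main result (Theorem \ref{T:ae}) shows that this is exceptional:
\[
\Ec_N(\lambda)\ =\ O(1/N)\qquad\text{for Lebesgue-almost every }\lambda,
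\]
with a constant depending on $\lambda$. More precisely, for each $\alpha\in(0,1]$ the bound $O(N^{-(1+\alpha)/2})$ holds outside a set of zero $\alpha$-dimensional Hausdorff measure. The same is true for the price of an American put, with the strike in the role of $\lambda$ (Corollary \ref{C:put}). American options are the application that motivates \cite{CP}.

To reach every $\lambda$, we assume that lowering the cost by $\eps$ raises $\tilde V^\lambda$ by at most $C\eps^2$ in the stopping region. We verify this condition for strictly monotone problems with non-degenerate noise, in dimension one or with a triangular structure, and for a class of elliptic problems with short horizon (Proposition \ref{P:Q}). It concerns a single scalar parameter, yet it implies that $\tilde V^\lambda$ is $C^{1,1}$ in $(x,\mu)$ (Theorem \ref{T:C11}), although the measure variable carries no noise. Our second main result (Theorem \ref{T:emp}) follows. Under this condition, if $b,\sigma$ are bounded and the data are continuous in time, then uniformly in $\lambda$
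\[
\big|V^\lambda_N-V^\lambda\big|\ \le\ \frac CN,\qquad\qquad V^\lambda_N-J^\lambda_N(\tau^{\emp})\ \le\ \frac C{N^2}.
\]
Thus $\tilde V^\lambda$, which does not depend on $N$, yields a strategy whose loss is of the order of the square of the mean field error. None of these exponents can be improved (Proposition \ref{P:sharp}). We do not identify the limit of $N(V^\lambda_N-V^\lambda)$, and Theorem \ref{T:emp} does not cover the put.

The proofs rest on one principle: any perturbation of the model is dominated by a shift of $\lambda$ of comparable size. An exact formula for the loss of an arbitrary stopping time (Theorem \ref{T:loss}) shows that the planner can profit from fluctuations only while the running minimum of a Gittins index is within about $N^{-1/2}$ of $\lambda$. This reduces an infinite-dimensional regularity question to the differentiation of a finite measure on the real line.

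\medskip
Convergence of finite population stopping problems was proved by Talbi, Touzi and Zhang \cite{TTZ} and by He \cite{He} when the interaction is through the stopped states, and by Djehiche and Martini \cite{DM} for a class of problems with uncontrolled state. Related models are treated in \cite{BEH,CJS}. The quantitative results known to us do not go below the order $N^{-1/2}$. They include \cite{MZL}, in discrete time, and the analysis of particle regression for Bermudan options in \cite{BS}. Without optimization, the weak rate $1/N$ for smooth functionals is established in \cite{CST}. In mean field control, the rate $1/N$ is obtained by evaluating a smooth value function along the particle system \cite{CDLL,GPW}; see \cite{HY} for the loss of decentralized controls in the linear-quadratic case. For non-convex control problems, global rates are studied in \cite{DDJ,Munoz}. The result closest in spirit to ours is that of Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS}, who prove the rate $1/N$ on an open dense set where the value function is smooth and which optimal trajectories never leave. In our problem, optimal trajectories run into the free boundary, where second derivatives typically jump.

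The representation of a reward through the running minimum of an index is due to El Karoui and Karatzas \cite{EK} and to Bank and El Karoui \cite{BE}. Bank and F\"ollmer \cite{BF} applied it to American puts, and \cite{HTZ} gives a mean field version. Belomestny \cite{Bel} obtained fast rates for estimated Bermudan exercise rules by assuming a margin condition. Here a continuous-time substitute for it is shown to hold at almost every cost. The use of a monotone one-parameter family to discard bad cases recalls the generic regularity theory of the obstacle problem \cite{Mon,FRS}. Finally, second derivative bounds for stopping problems are classical in finite dimension \cite{JLL}, and $C^1$ regularity in infinite dimension is proved in \cite{BoF} using smoothing properties of the semigroup.

\medskip
Section \ref{S:problems} sets up the two problems. Section \ref{S:index} introduces the index and the loss formula, and Section \ref{S:ae} proves the rate for almost every cost. Section \ref{S:reg} deals with the regularity of $\tilde V^\lambda$, and Section \ref{S:emp} with the empirical rule. The examples are in Section \ref{S:sharp}.

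\section{The $N$-player and the mean field problems}\label{S:problems}

\textbf{Probabilistic framework.} On a complete probability space, let $(\xi^i,W^i)_{i\ge1}$ be i.i.d.\ pairs, where $W^i$ is an $n$-dimensional Brownian motion independent of $\xi^i$. The law $\mu_0$ of $\xi^i$ has finite moments of all orders. Let $(\Fc^i_s)_s$ be the completed filtration generated by $(\xi^i,W^i)$, and $\F=(\Fc_s)_s$ the one generated by all the pairs. We write $\Tc_{t,T}$ for the set of $[t,T]$-valued $\F$-stopping times, $\Pc_2(\R^d)$ for the set of probability measures with finite second moment, and $\Wc_1$ for the $1$-Wasserstein distance. For $z=(x,\mu)$, $z'=(x',\mu')$ and $\bx\in(\R^d)^N$ we set
\[
\bd(z,z'):=|x-x'|+\Wc_1(\mu,\mu'),\qquad \mu^{\bx}:=\frac1N\sum_{j=1}^N\delta_{x_j}.
\]

Fix a separable Hilbert space $H$ and a map $\varphi\colon\R^d\to H$ with bounded Lipschitz derivative. The functions $b,\sigma,f$ depend on $\mu$ through
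\[
m(\mu):=\int_{\R^d}\varphi\,d\mu,
\]
and we write either $b(t,x,\mu)$ or $b(t,x,m(\mu))$. Let $\mathscr C$ be the class of Borel functions $\phi$ on $[0,T]\times\R^d\times H$ such that $\phi(\cdot,0,0)$ is bounded and $\phi$ has a Fr\'echet derivative $D\phi$ in $(x,m)$ which is bounded and Lipschitz, uniformly in $t$. The next two assumptions are standing.

\begin{Assumption}[\textbf{A$_{b,\sigma}$}]
The entries of $b$ and $\sigma$ belong to $\mathscr C$.
\end{Assumption}

\begin{Assumption}[\textbf{A$_{f,g}$}]
The function $g\colon\R^d\to\R$ is $C^2$ with bounded second derivatives, and
\[
F:=f+\Lc g\ \in\ \mathscr C,\qquad\text{where }\ \Lc g:=\langle b,\nabla g\rangle+\tfrac12\mathrm{tr}(\sigma\sigma^T\nabla^2g).
\]
\end{Assumption}

\begin{Remark}
The choice $H=\R^k$ covers smooth functions of finitely many moments. Two-body interactions $\int k(x,y)\mu(dy)$ are covered when $x\mapsto k(x,\cdot)$ is of class $C^2_b$ with values in the Sobolev space $H^s(\R^d)$, $s>d/2+2$: take $H=H^{-s}(\R^d)$ and $\varphi(y)=\delta_y$, and truncate in $m$ outside a large ball. If $f\in\mathscr C$, then \textnormal{(A$_{f,g}$)} holds when $g$ is affine. It also holds when $b,\sigma$ are bounded and $g$ has bounded derivatives of orders one to four.
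\end{Remark}

\noindent Constants $C,c>0$ may change from line to line. They never depend on $N$ or $\lambda$, nor on the starting point $(t,x,\mu)$ below.

\medskip
\noindent\textbf{State process.} As in \cite{CP}, let $(\P^{t,\mu}_s)_{s\in[t,T]}$ be the flow of marginals of \eqref{MKV} started from $\mu\in\Pc_2(\R^d)$ at time $t$. Let $X^{t,x,\mu}$ solve \eqref{MKV} with $\P^{t,\mu}_s$ in place of $\mu_s$ and with $X_t=x$. It is driven by $W^1$ unless stated otherwise, and
\begin{equation}\label{mixture}
\P^{t,\mu}_s=\int_{\R^d}\P_{X^{t,y,\mu}_s}\,\mu(dy).
\end{equation}
Standard estimates give $\E\sup_{r\le s}|X^{t,z}_r-X^{t,z'}_r|^2\le C|x-x'|^2+C\int_t^s\Wc_1(\P^{t,\mu}_r,\P^{t,\mu'}_r)^2dr$. Take the square root, integrate against an optimal coupling of $\mu$ and $\mu'$, and apply \eqref{mixture} and Gronwall's lemma. This yields
\begin{equation}\label{stab}
\sup_s\Wc_1(\P^{t,\mu}_s,\P^{t,\mu'}_s)\le C\Wc_1(\mu,\mu'),\qquad \E\sup_s|X^{t,z}_s-X^{t,z'}_s|^2\le C\bd(z,z')^2.
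\end{equation}

\noindent\textbf{Value functions.} The extended value function $\tilde V^\lambda(t,x,\mu)$ is the value of the stopping problem with state $(X^{t,x,\mu},\P^{t,\mu})$, running reward $f-\lambda$ and terminal reward $g$. By It\^o's formula,
\[
u^\lambda(t,x,\mu):=\tilde V^\lambda(t,x,\mu)-g(x)=\sup_{\tau\in\Tc_{t,T}}\E\int_t^\tau\big(F(s,X^{t,x,\mu}_s,\P^{t,\mu}_s)-\lambda\big)ds.
\]
This function is continuous \cite[Proposition 3.2]{CP}. For the system \eqref{particles} started from $\bx$ at time $t$, we set
\[
u^\lambda_N(t,\bx):=\sup_{\tau\in\Tc_{t,T}}\E\int_t^\tau\big(F(s,X^{1,N}_s,\mu^N_s)-\lambda\big)ds.
\]
Since the state is uncontrolled, the $N$ terms of $J^\lambda_N$ can be maximized separately. By symmetry,
\begin{equation}\label{values}
V^\lambda_N=\E\big[g(\xi^1)+u^\lambda_N(0,\xi^1,\dots,\xi^N)\big],\qquad V^\lambda=\E\big[g(\xi^1)+u^\lambda(0,\xi^1,\mu_0)\big].
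\end{equation}
Likewise, all the terms of $J^\lambda_N(\tau^\dec)$ are equal, and so are those of $J^\lambda_N(\tau^\emp)$. We may therefore look at the first particle only.

\section{Gittins index and loss of a stopping time}\label{S:index}

We begin with an estimate whose right-hand side is proportional to the expected duration. It is what turns a perturbation of the model into a shift of $\lambda$.

\begin{Lemma}\label{L:stopped}
Let $\rho\le\tau$ be in $\Tc_{0,T}$ and let $\delta\ge0$ be $\Fc_\rho$-measurable. Let $\Theta$ be an It\^o process with $\E\sup_s|\Theta_s|^2<\infty$, whose drift and diffusion coefficients are bounded on $[\rho,T]$ by $K(|\Theta_s-\Theta_\rho|+\delta)$. Then
\[
\E\bigg[\int_\rho^\tau|\Theta_s-\Theta_\rho|\,ds\,\bigg|\,\Fc_\rho\bigg]\ \le\ C\sqrt T\,\delta\,\E[\tau-\rho\,|\,\Fc_\rho],
\]
where $C$ depends only on $K$ and on an upper bound for $T$.
\end{Lemma}
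\begin{proof}
Set $w=\E[\tau-\rho\,|\,\Fc_\rho]$ and $y(r)=\E[\int_\rho^{\tau\wedge(\rho+r)}|\Theta_s-\Theta_\rho|^2ds\,|\,\Fc_\rho]$. By It\^o's isometry,
\[
y(r)\le\int_0^r\E\big[|\Theta_{\tau\wedge(\rho+s)}-\Theta_\rho|^2\,\big|\,\Fc_\rho\big]ds\le C\int_0^r\big(y(s)+\delta^2w\big)ds.
\]
Gronwall's lemma gives $y(T)\le CT\delta^2w$, and the quantity to be bounded is at most $\sqrt{w\,y(T)}$.
\end{proof}

\noindent\textbf{The index.} Let $\mathsf X$ be a finite-dimensional diffusion, driven by finitely many of the $W^i$, with square-integrable initial condition. Let $\Phi$ be a running reward, and write $\Phi_s=\Phi(s,\mathsf X_s)$. The coefficients and $\Phi$ are Borel, and are Lipschitz with linear growth in space, uniformly in time. The initial time plays no role and is taken to be $0$.

We use the following classical facts (see \cite[Chapter 3]{Kry} and \cite[Section 2]{PS}). The value function $\mathsf u^\lambda(t,y)\ge0$ for the running reward $\Phi-\lambda$ and terminal reward $0$ is continuous. For every $\rho\in\Tc_{0,T}$,
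\[
\mathsf u^\lambda(\rho,\mathsf X_\rho)=\esssup_{\rho\le\tau\le T}\E\bigg[\int_\rho^\tau(\Phi_s-\lambda)ds\,\bigg|\,\Fc_\rho\bigg],
\]
and the supremum is attained at $\tau^\rho_\lambda:=\inf\{s\ge\rho\,|\,\mathsf u^\lambda(s,\mathsf X_s)=0\}$. The process $\mathsf u^\lambda(s,\mathsf X_s)+\int_0^s(\Phi_r-\lambda)dr$ is a supermartingale, and a martingale up to $\tau_\lambda:=\tau^0_\lambda$. Using $\tau^\rho_\lambda$ in the problem with cost $\lambda-\eps$ gives
\begin{equation}\label{time}
\eps\,\E[\tau^\rho_\lambda-\rho\,|\,\Fc_\rho]\ \le\ \mathsf u^{\lambda-\eps}(\rho,\mathsf X_\rho),\qquad\eps>0.
\end{equation}

For $t<T$, the \emph{Gittins index} is
\[
\mathsf L(t,y):=\inf\{\lambda\in\R\ |\ \mathsf u^\lambda(t,y)=0\}.
\]
It is finite by Lemma \ref{L:stopped} with $\Theta=\mathsf X$ and $\delta=1+|y|$. Since $\{\mathsf L>\lambda\}=\{\mathsf u^\lambda>0\}$, it is lower semicontinuous. We can thus define, for $\rho\le s<T$,
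\[
\mathsf L_s:=\mathsf L(s,\mathsf X_s),\qquad \ell^\rho_s:=\min_{\rho\le r\le s}\mathsf L_r,\qquad\ell_s:=\ell^0_s.
\]
Note that $s<\tau^\rho_\lambda$ if and only if $\ell^\rho_s>\lambda$. The \emph{loss} of $\rho$ is
\[
\Loss_\lambda(\rho):=\E\,\mathsf u^\lambda(0,\mathsf X_0)-\E\int_0^\rho(\Phi_s-\lambda)ds.
\]

\begin{Theorem}\label{T:loss}
For every $\lambda\in\R$ and $\rho\in\Tc_{0,T}$,
\begin{equation}\label{loss}
\Loss_\lambda(\rho)\ =\ \E\int_{\rho\wedge\tau_\lambda}^{\rho\vee\tau_\lambda}|\ell_s-\lambda|\,ds\ +\ \E\int_\rho^T(\ell^\rho_s-\ell_s)\,ds,
\end{equation}
and both integrands are non-negative. Suppose moreover that $\rho=\inf\{s<T\,|\,\mathsf L'_s\le\lambda\}\wedge T$, where $\mathsf L'$ has lower semicontinuous paths and $\sup_{s<T}|\mathsf L'_s-\mathsf L_s|\le M$ for a random variable $M$. Then
\begin{equation}\label{plugin}
\Loss_\lambda(\rho)\ \le\ 3\,\E\int_0^TM\,\one_{\{|\ell_s-\lambda|\le M\}}\,ds.
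\end{equation}
\end{Theorem}
\begin{proof}
\textsc{Step} 1. We first recover the representation of \cite{EK,BE}. The function $\lambda\mapsto\E\,\mathsf u^\lambda(\rho,\mathsf X_\rho)$ is convex and vanishes at $+\infty$. It has the subgradient $-\E[\tau^\rho_\lambda-\rho]=-\E\int_\rho^T\one_{\{\ell^\rho_s>\lambda\}}ds$. Integrating in $\lambda$,
\begin{equation}\label{rep}
\E\,\mathsf u^\lambda(\rho,\mathsf X_\rho)=\E\int_\rho^T(\ell^\rho_s-\lambda)^+ds.
\end{equation}
Adding $\lambda\E[T-\rho]$ gives $\E\int_\rho^T(\ell^\rho_s\vee\lambda)ds=\sup_{\tau\ge\rho}\E[\int_\rho^\tau\Phi_sds+\lambda(T-\tau)]$. The right-hand side lies between $\E\int_\rho^T\Phi_sds$ and $\E\int_\rho^T(\Phi_s\vee\lambda)ds$. Letting $\lambda\to-\infty$, we find that $\ell^\rho$ is integrable and $\E\int_\rho^T\ell^\rho_sds=\E\int_\rho^T\Phi_sds$.

\Step{2} Subtracting this identity from the same one at $\rho=0$,
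\[
\E\int_0^\rho(\Phi_s-\lambda)ds=\E\int_0^\rho(\ell_s-\lambda)ds-\E\int_\rho^T(\ell^\rho_s-\ell_s)ds.
\]
By \eqref{rep}, $\E\,\mathsf u^\lambda(0,\mathsf X_0)=\E\int_0^{\tau_\lambda}(\ell_s-\lambda)ds$. Since $\ell_s>\lambda$ exactly when $s<\tau_\lambda$, we obtain \eqref{loss}.

\Step{3} Under the additional hypothesis, $\ell_s\ge\lambda-M$ for $s<\rho$, and $\ell_s\le\ell^\rho_s\le\mathsf L_\rho\le\lambda+M$ for $\rho\le s<T$. Hence $|\ell_s-\lambda|\le M$ between $\rho$ and $\tau_\lambda$. If $s\ge\rho$ and $\ell_s<\ell^\rho_s$, the minimum defining $\ell_s$ is attained before $\rho$, so that $\lambda-M\le\ell_s<\ell^\rho_s\le\lambda+M$. Inserting these bounds in \eqref{loss} proves \eqref{plugin}.
\end{proof}

We apply the above to $X^{t,x,\mu}$, with the flow $\P^{t,\mu}$ frozen, and to the particle system with the reward of the first particle. The corresponding indices are denoted by $L(t,x,\mu)$ and $L_N(t,\bx)$. By \eqref{stab} and Lemma \ref{L:stopped} with $\Theta=X^{t,z'}-X^{t,z}$, there is a constant $C_0$ such that, for every $\tau\in\Tc_{t,T}$,
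\[
\E\int_t^\tau\big|F(s,X^{t,z'}_s,\P^{t,\mu'}_s)-F(s,X^{t,z}_s,\P^{t,\mu}_s)\big|ds\le C_0\,\bd(z,z')\,\E[\tau-t].
\]
We take $C_0$ larger than the Lipschitz constant of $F$ in $(x,m)$. It follows that
\begin{equation}\label{shift}
u^\lambda(t,z')\ \ge\ u^{\lambda+C_0\bd(z,z')}(t,z),\qquad|L(t,z)-L(t,z')|\ \le\ C_0\,\bd(z,z').
\end{equation}

\section{Convergence rate for almost every cost}\label{S:ae}

\begin{Theorem}\label{T:ae}
Under Assumptions \textnormal{(A$_{b,\sigma}$)} and \textnormal{(A$_{f,g}$)}, there exist a constant $C$ and a finite Borel measure $\nu$ on $\R$ such that, for all $N\ge1$ and $\lambda\in\R$,
\begin{equation}\label{main}
\Ec_N(\lambda)\ \le\ \frac CN+\frac1{\sqrt N}\int_\R\frac{\nu(dy)}{(1+\sqrt N\,|y-\lambda|)^3}.
\end{equation}
Moreover, $\int_a^{a+1}\Ec_N(\lambda)d\lambda\le C/N$ for every $a\in\R$, and for every $\alpha\in(0,1]$ the set
\[
\Sigma_\alpha:=\Big\{\lambda\in\R\ \Big|\ \sup_NN^{(1+\alpha)/2}\,\Ec_N(\lambda)=+\infty\Big\}
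\]
has zero $\alpha$-dimensional Hausdorff measure. In particular, $\Ec_N(\lambda)=O(1/N)$ for almost every $\lambda$.
\end{Theorem}

The proof requires propagation of chaos conditionally on one particle. Let $\bar X^i$ solve \eqref{MKV} with data $(\xi^i,W^i)$, and set $m_s=m(\mu_s)$, $\eta^N_s=m(\mu^N_s)-m_s$,
\[
Z^N_s=F(s,X^{1,N}_s,\mu^N_s)-F(s,\bar X^1_s,\mu_s),\qquad\Delta^N_s=\sup_{r\le T}|X^{1,N}_r-\bar X^1_r|+|\eta^N_s|.
\]

\begin{Proposition}\label{P:chaos}
For every $p\ge2$ we have $\sup_s\|\Delta^N_s\|_{L^p}\le C_pN^{-1/2}$. Furthermore:
\begin{enumerate}[\upshape1)]
\item $\sup_s\E\big|\E[Z^N_s\,|\,\Fc^1_T]\big|\le C/N$;
\item the process $\Gamma_s:=\sup_NN^2\,\E[(\Delta^N_s)^4\,|\,\Fc^1_T]$ satisfies $\sup_s\E\,\Gamma_s<\infty$.
\end{enumerate}
\end{Proposition}

We obtain it by linearizing, as in the classical fluctuation theory \cite{Tan}. We introduce the linearization for general initial data, since it is needed again in Section \ref{S:reg}.

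\medskip
\noindent\textbf{Linearized equation.} Fix $(t,\mu)$, write $m_s=m(\P^{t,\mu}_s)$, and let $X$ solve \eqref{MKV} with this frozen flow, from any initial condition at time $t$. Let $v\in\R^d$ and let $\eta$ be a progressive $H$-valued process. Denote by $X[v,\eta]$ the solution obtained when $v$ is added to the initial condition and $\eta_s$ is added to $m_s$. Denote by $Y[v,\eta]$ the solution of
\[
dY_s=Db(s,X_s,m_s)(Y_s,\eta_s)\,ds+D\sigma(s,X_s,m_s)(Y_s,\eta_s)\,dW_s,\qquad Y_t=v.
\]
Taylor's formula and the Burkholder--Davis--Gundy and Gronwall inequalities give, for $p\ge2$,
\begin{align}
\E\sup_{r\le s}\big(|X_r[v,\eta]-X_r|^p+|Y_r[v,\eta]|^p\big)&\le C_p\Big(|v|^p+\int_t^s\E|\eta_r|^pdr\Big),\label{lin1}\\
\E\sup_{r\le T}\big|X_r[v,\eta]-X_r-Y_r[v,\eta]\big|^p&\le C_p\Big(|v|^{2p}+\int_t^T\E|\eta_r|^{2p}dr\Big).\label{lin2}
\end{align}
When $X=X^{t,y,\mu}$ and $\eta\in C([t,T];H)$ is deterministic, we put
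\[
B(y)(v,\eta)_s:=\E\big[D\varphi(X_s)Y_s[v,\eta]\big],\qquad\Ac\eta:=\int_{\R^d}B(y)(0,\eta)\,\mu(dy).
\]
By \eqref{lin1}, $|(\Ac\eta)_s|^2\le C\int_t^s|\eta_r|^2dr$. Hence $(I-\Ac)^{-1}=\sum_k\Ac^k$ is a non-anticipative operator on $C([t,T];H)$, with norm bounded uniformly in $(t,\mu)$.

\begin{proof}[Proof of Proposition \ref{P:chaos}]
Take $(t,\mu)=(0,\mu_0)$ and write $Y^i[\eta]$ for the process $Y[0,\eta]$ built on $\bar X^i$. Note that $X^{i,N}=\bar X^i[0,\eta^N]$. In this proof, $O(\cdot)$ refers to every $L^p$ norm, uniformly in $s$. We use Burkholder's inequality in the form $\|\sum_kd_k\|_{L^p}^2\le C_p\sum_k\|d_k\|^2_{L^p}$, valid for Hilbert-valued martingale differences and $p\ge2$.

\Step{1} Let $\chi^N_s=\frac1N\sum_i(\varphi(\bar X^i_s)-m_s)=O(N^{-1/2})$. We have
\[
\eta^N_s=\chi^N_s+\frac1N\sum_{i=1}^N\big(\varphi(X^{i,N}_s)-\varphi(\bar X^i_s)\big).
\]
By \eqref{lin1} and Gronwall's lemma, $\eta^N_s=O(N^{-1/2})$, and then $\Delta^N_s=O(N^{-1/2})$. By \eqref{lin2} and Taylor's formula,
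\begin{equation}\label{etaN}
\eta^N=\chi^N+\Ac^N\eta^N+O(1/N),\qquad(\Ac^N\eta)_s:=\frac1N\sum_{i=1}^ND\varphi(\bar X^i_s)Y^i_s[\eta].
\end{equation}

\Step{2} Define pathwise $\theta^j:=(I-\Ac)^{-1}(\varphi(\bar X^j)-m)$. These processes are i.i.d.\ and centered, have moments of all orders, and $\theta^j$ is adapted to $(\Fc^j_s)_s$. Their average $\bar\theta=\frac1N\sum_j\theta^j$ solves $\bar\theta=\chi^N+\Ac\bar\theta$. Moreover,
\[
(\Ac^N\bar\theta-\Ac\bar\theta)_s=\frac1{N^2}\sum_{i,j=1}^N\Xi^{ij},\qquad\Xi^{ij}:=D\varphi(\bar X^i_s)Y^i_s[\theta^j]-(\Ac\theta^j)_s.
\]
Let $i\ne j$. Freezing $\theta^j$, the definition of $\Ac$ gives $\E[\Xi^{ij}|\Fc^j_T]=0$. The process $\E[Y^i[\theta^j]\,|\,\Fc^i_T]$ solves the linearized equation with $v=0$ and $\eta=\E\theta^j=0$, so it vanishes. Therefore $\E[\Xi^{ij}|\Fc^i_T]=0$ as well.

It follows that in $\sum_j\sum_{i<j}\Xi^{ij}$ both the inner and the outer sums are sums of martingale differences. Two applications of Burkholder's inequality show that the double sum is $O(N)$. The same holds for the terms with $i>j$, and the diagonal has only $N$ terms. With \eqref{etaN}, we get $\eta^N-\bar\theta=\Ac^N(\eta^N-\bar\theta)+O(1/N)$. By \eqref{lin1} and Gronwall's lemma, $\eta^N-\bar\theta=O(1/N)$. Using \eqref{lin1} and \eqref{lin2} once more, and discarding the term $j=1$,
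\begin{equation}\label{expansion}
\eta^N_s=\frac1N\sum_{j=2}^N\theta^j_s+O(1/N),\qquad\sup_{r\le T}\Big|X^{1,N}_r-\bar X^1_r-\frac1N\sum_{j=2}^NY^1_r[\theta^j]\Big|=O(1/N).
\end{equation}

\Step{3} Given $\Fc^1_T$, the pairs $(Y^1[\theta^j],\theta^j)$, $j\ge2$, are i.i.d.\ and centered. Since
\[
Z^N_s=DF(s,\bar X^1_s,m_s)(X^{1,N}_s-\bar X^1_s,\eta^N_s)+O(1/N),
\]
item 1) follows from \eqref{expansion}.

We turn to item 2). For the remainders in \eqref{expansion}, we bound the supremum over $N$ by the sum over $N$, whose expectation is at most $C\sum_NN^{-2}$. The first sum in \eqref{expansion} is independent of $\Fc^1_T$ and contributes a constant. For the second, recall the Sobolev inequality $\sup_s|y_s|^4\le C\iint_{[0,T]^2}|y_s-y_r|^4|s-r|^{-5/2}\,ds\,dr$, for continuous $y$ with $y_0=0$. Together with the conditional Burkholder inequality, it gives, for every $N$,
\[
\E\bigg[\sup_r\Big|\frac1{\sqrt N}\sum_{j=2}^NY^1_r[\theta^j]\Big|^4\,\bigg|\,\Fc^1_T\bigg]\le C\iint_{[0,T]^2}\frac{\E\big[|Y^1_s[\theta^2]-Y^1_r[\theta^2]|^4\,\big|\,\Fc^1_T\big]}{|s-r|^{5/2}}\,ds\,dr.
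\]
The right-hand side does not depend on $N$. It is integrable because $\E|Y^1_s[\theta^2]-Y^1_r[\theta^2]|^4\le C|s-r|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ae}]
We apply Section \ref{S:index} to $\mathsf X=\bar X^1$ and $\Phi_s=F(s,\bar X^1_s,\mu_s)$. Then $\ell$ and $\tau_\lambda$ are $\Fc^1_T$-measurable, while \eqref{loss} holds for stopping times which use the whole system. Set
\[
M_s:=C_0\Delta^N_s\ \ge\ |Z^N_s|,\qquad R:=\E\int_0^TM_s\,\one_{\{|\ell_s-\lambda|\le M_s\}}\,ds.
\]

\Step{1} \emph{Proof of the inequality $\Ec_N(\lambda)\le C/N+15R$.} For $\rho\in\Tc_{0,T}$, let $G(\rho)$ be the expected reward of the first particle of \eqref{particles} stopped at $\rho$, minus $V^\lambda$. Then
\[
G(\rho)=\E\int_0^{\tau_\lambda}Z^N_s\,ds+\E\int_{\tau_\lambda}^\rho Z^N_s\,ds-\Loss_\lambda(\rho),
\]
where the second integral is oriented. Conditioning on $\Fc^1_T$ and using Proposition \ref{P:chaos}, the first term is at most $C/N$ in absolute value. Since $|Z^N_s|\le|\ell_s-\lambda|+M_s\one_{\{|\ell_s-\lambda|\le M_s\}}$, formula \eqref{loss} bounds the absolute value of the second term by $\Loss_\lambda(\rho)+R$. Hence
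\[
-C/N-R-2\Loss_\lambda(\rho)\ \le\ G(\rho)\ \le\ C/N+R.
\]
The time $\tau^\dec_1$ has the form required in Theorem \ref{T:loss}, with $\mathsf L'_s=L(s,X^{1,N}_s,\mu_s)$. By \eqref{shift} we may take $M=C_0\sup_r|X^{1,N}_r-\bar X^1_r|\le M_s$, so \eqref{plugin} gives $\Loss_\lambda(\tau^\dec_1)\le3R$. Consequently,
\[
-C/N-7R\ \le\ J^\lambda_N(\tau^\dec)-V^\lambda\ \le\ V^\lambda_N-V^\lambda\ \le\ C/N+R,
\]
which proves the claim.

\Step{2} \emph{Proof of \eqref{main}.} For $y,M\ge0$ we have $M\one_{\{y\le M\}}\le N^{-1/2}(1+\sqrt NM)^4(1+\sqrt Ny)^{-3}$. Conditioning on $\Fc^1_T$, we find a constant $C_1$ such that
\[
15R\ \le\ \frac{C_1}{\sqrt N}\,\E\int_0^T\frac{1+\Gamma_s}{(1+\sqrt N\,|\ell_s-\lambda|)^3}\,ds.
\]
This is \eqref{main} with $\nu(A):=C_1\E\int_0^T(1+\Gamma_s)\one_A(\ell_s)ds$. The measure $\nu$ does not depend on $N$ or $\lambda$, and it is finite by Proposition \ref{P:chaos}. The integrated bound follows from Fubini's theorem.

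\Step{3} \emph{The exceptional sets.} Suppose that $\nu([\lambda-r,\lambda+r])\le Ar^\alpha$ for some $A$ and all $r>0$. Splitting into dyadic annuli, the integral in \eqref{main} is at most $CAN^{-\alpha/2}$, so $\lambda\notin\Sigma_\alpha$.

Thus, for any given $A$, each point of $\Sigma_\alpha$ is the center of a closed interval of some radius $r$ and of $\nu$-measure larger than $Ar^\alpha$. Necessarily $r\le(\nu(\R)/A)^{1/\alpha}$. By Vitali's lemma, there is a disjoint subfamily, with radii $r_k$, whose fivefold enlargements cover $\Sigma_\alpha$. Since $\sum_kr_k^\alpha\le\nu(\R)/A$, we conclude by letting $A\to+\infty$.
\end{proof}

\begin{Remark}
At a prescribed $\lambda$, a rate can be read off the mean field values alone. Fix $\gamma>0$ and let $\eps=N^{-1/2+\gamma}$. We have $M\one_{\{y\le M\}}\le(\eps-y)^++(2M-\eps)^+$, and $\E(2M_s-\eps)^+\le C_\gamma/N$ by Proposition \ref{P:chaos}. Step 1 and \eqref{rep} then give
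\[
\Ec_N(\lambda)\ \le\ C_\gamma/N+15\big(V^{\lambda+\eps}-2V^\lambda+V^{\lambda-\eps}\big).
\]
\end{Remark}

No continuity in time has been assumed so far. This allows us to treat the non-smooth payoff of a put.

\begin{Corollary}\label{C:put}
Let $r>0$ and let $S\colon\R^d\to\R$ be $C^2$, with bounded first and second derivatives and with $\Lc S\in\mathscr C$ (for instance, $S$ linear). Set
\[
P_N(K)=\sup_{\tau\in\Tc_{0,T}}\E\big[e^{-r\tau}(K-S(X^{1,N}_\tau))^+\big],\qquad P(K)=\sup_{\tau\in\Tc_{0,T}}\E\big[e^{-r\tau}(K-S(\bar X^1_\tau))^+\big].
\]
The conclusions of Theorem \ref{T:ae} hold with $|P_N(K)-P(K)|$ in place of $\Ec_N(\lambda)$. In particular, $P_N(K)-P(K)=O(1/N)$ for almost every strike $K$.
\end{Corollary}
\begin{proof}
Use the time variable $a=1-e^{-rs}$, which ranges over $[0,a_T]$ with $a_T=1-e^{-rT}$. This multiplies $b$ and $\sigma$ by bounded functions of time. Extend the model to $[0,1]$ by setting $b=\sigma=0$ after $a_T$. Take $g=0$, $\lambda=K$, and
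\[
f=S-r^{-1}\Lc S\quad\text{on }[0,a_T],\qquad f=S\quad\text{on }(a_T,1],
\]
where $\Lc$ is the original operator. The standing assumptions hold for this model. Let $X$ denote either of the two time-changed state processes. By It\^o's formula, the expected reward of a stopping time $\rho$ is
\[
\E\big[(1-\rho)(K-S(X_\rho))\big]-\E[K-S(\xi^1)].
\]
The first term is at most the expected discounted payoff of the put exercised at $\rho\wedge a_T$. Conversely, the payoff of any exercise time is obtained by postponing it to $a=1$ whenever the put is out of the money. Hence $V^K_N-V^K=P_N(K)-P(K)$.
\end{proof}

\section{Regularity of the extended value function}\label{S:reg}

The following condition is assumed only where stated.

\begin{Assumption}[\textbf{Q}]
There is a constant $C$ such that, for all $\lambda\in\R$, $t<T$, $x\in\R^d$ and $\mu\in\Pc_2(\R^d)$,
\[
u^\lambda(t,x,\mu)\ \le\ C\big((L(t,x,\mu)-\lambda)^+\big)^2.
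\]
\end{Assumption}

\begin{Theorem}\label{T:C11}
Suppose that \textnormal{(Q)} holds. For all $\lambda$, $t$ and $z=(x,\mu)$, there exist $p\in\R^d$ and $\psi\colon\R^d\to\R$ such that, for every $z'=(x',\mu')$,
\begin{equation}\label{taylor}
\bigg|u^\lambda(t,z')-u^\lambda(t,z)-\langle p,x'-x\rangle-\int_{\R^d}\psi\,d(\mu'-\mu)\bigg|\ \le\ C\,\bd(z,z')^2.
\end{equation}
Moreover, $|p|$, $|\nabla\psi|$ and the Lipschitz constant of $\nabla\psi$ are bounded by $C$. In particular, $\tilde V^\lambda$ has the Lions derivative $\nabla\psi$, and its lift $(x,\zeta)\mapsto\tilde V^\lambda(t,x,\P_\zeta)$ has a Lipschitz gradient on $\R^d\times L^2(\Omega;\R^d)$, uniformly in $(t,\lambda)$.
\end{Theorem}
\begin{proof}
Let $t<T$ and write $\bd=\bd(z,z')$, $X=X^{t,z}$, $X'=X^{t,z'}$. Let $F_s,F'_s$ be the corresponding running rewards and $\tau,\tau'$ the smallest optimal stopping times.

\Step{1} \emph{Changing the stopping time has a second-order effect.} Let $\rho=\tau\wedge\tau'$ and $\bar\tau=\tau\vee\tau'$. By the optimality of $\tau$, we have $\E\int_\tau^{\tau'}(F_s-\lambda)ds\le0$. Therefore
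\begin{equation}\label{regret}
0\ \le\ u^\lambda(t,z')-u^\lambda(t,z)-\E\int_t^\tau(F'_s-F_s)ds\ =\ \E\int_\tau^{\tau'}(F'_s-\lambda)ds\ \le\ \E\int_\rho^{\bar\tau}|F'_s-F_s|ds.
\end{equation}
Set $\delta=|X'_\rho-X_\rho|+\Wc_1(\mu,\mu')$. On the event $\{\tau'<\tau\}\in\Fc_\rho$, the index of the problem started from $z'$ is at most $\lambda$ at time $\rho$. By \eqref{stab} and \eqref{shift}, the other index is at most $\lambda+C\delta$. On this event, \eqref{time} and (Q) give
\[
\E[\bar\tau-\rho\,|\,\Fc_\rho]\le C\inf_{\eps>0}\frac{(\delta+\eps)^2}\eps\le C\delta.
\]
The event $\{\tau<\tau'\}$ is symmetric. By Lemma \ref{L:stopped} with $\Theta=X'-X$, the right-hand side of \eqref{regret} is at most $C\,\E[\delta^2]\le C\bd^2$.

\Step{2} \emph{Expansion at a fixed stopping time.} Let $m_s=m(\P^{t,\mu}_s)$ and $\eta_s=m(\P^{t,\mu'}_s)-m_s$. Then $\|\eta\|_\infty\le C\bd$ and $X'=X[x'-x,\eta]$. By \eqref{lin1} and \eqref{lin2},
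\[
\E\int_t^\tau(F'_s-F_s)ds=\Lambda(x'-x,\eta)+O(\bd^2),\qquad\Lambda(v,\eta):=\E\int_t^\tau DF(s,X_s,m_s)(Y_s[v,\eta],\eta_s)ds,
\]
and $\Lambda$ is a linear form on $\R^d\times C([t,T];H)$ of norm at most $C$.

It remains to expand $\eta$. The operators $B(y)$ are bounded and Lipschitz in $y$. Indeed, the difference of the processes $Y[v,\eta]$ built on $X^{t,y,\mu}$ and on $X^{t,y',\mu}$ solves a linear equation whose source terms are bounded by $C|X^{t,y,\mu}_s-X^{t,y',\mu}_s|(|Y_s|+|\eta_s|)$, and $D\varphi$ is bounded and Lipschitz. In particular, $\Psi(y):=(\E\varphi(X^{t,y,\mu}_s))_s\in C([t,T];H)$ has the bounded Lipschitz derivative $B(y)(\cdot,0)$. By \eqref{mixture}, \eqref{lin1} and \eqref{lin2},
\begin{align*}
\eta&=\int\big(\Psi(y)+B(y)(0,\eta)\big)\mu'(dy)-\int\Psi\,d\mu+O(\bd^2)\\
&=\int\Psi\,d(\mu'-\mu)+\Ac\eta+O(\bd^2).
\end{align*}
Inverting $I-\Ac$ and using Step 1, we obtain \eqref{taylor} with $\langle p,v\rangle=\Lambda(v,0)$ and $\psi(y)=\Lambda(0,(I-\Ac)^{-1}\Psi(y))$.

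\Step{3} If $\mu=\P_\zeta$ and $\mu'=\P_{\zeta'}$, then $\int\psi\,d(\mu'-\mu)=\E\langle\nabla\psi(\zeta),\zeta'-\zeta\rangle+O(\|\zeta'-\zeta\|^2_{L^2})$. So the lift has a first-order expansion at every point, with uniformly quadratic remainder. On a Hilbert space, this is equivalent to having a Lipschitz gradient.
\end{proof}

We now give conditions on the data which imply (Q).

\begin{Proposition}\label{P:Q}
Suppose that $b,\sigma$ are bounded and that $b,\sigma,F$ are Lipschitz in $t$, uniformly in $(x,m)$. Let $\kappa>0$. Then \textnormal{(Q)} holds in each of the following cases:
\begin{enumerate}[\upshape1)]
\item $\partial_{x_1}F\ge\kappa$, $\sigma\sigma^T\ge\kappa\,e_1e_1^T$, and the rows $2,\dots,d$ of $b$ and $\sigma$ do not depend on $x_1$ (the last requirement is void if $d=1$);
\item $|\nabla_xF|\ge\kappa$, $\sigma\sigma^T\ge\kappa I$, and $T\le T_0$, where $T_0>0$ depends only on $\kappa$ and on the bounds and Lipschitz constants of the data.
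\end{enumerate}
\end{Proposition}
\begin{proof}
Fix $(t,x,\mu)$ with $t<T$, and write $X=X^{t,x,\mu}$ and $m_s=m(\P^{t,\mu}_s)$. Since $b,\sigma$ are bounded and $D\varphi$ is bounded and Lipschitz, Taylor's formula gives $|m_s-m_r|\le C|s-r|$.

\Step{1} \emph{There is a unit vector $v$ such that $\sigma\sigma^T(t,x,\mu)\ge\kappa\,vv^T$ and}
\begin{equation}\label{mono}
u^\lambda(t,x+av,\mu)\ \ge\ u^{\lambda-c_1a}(t,x,\mu),\qquad\lambda\in\R,\ 0\le a\le c_1,
\end{equation}
\emph{for a constant $c_1>0$.} Let $\Theta=X^{t,x+av,\mu}-X$. It suffices to prove that, for all $\tau\in\Tc_{t,T}$,
\begin{equation}\label{mono2}
\E\int_t^\tau\big(F(s,X_s+\Theta_s,m_s)-F(s,X_s,m_s)\big)ds\ \ge\ c_1a\,\E[\tau-t].
\end{equation}
In case 1), take $v=e_1$. The components $2,\dots,d$ of the two processes coincide, and $\Theta=aJe_1$, where $J>0$ solves a linear equation with bounded coefficients and $J_t=1$. The same is true of $1/J$, so $\E\int_t^\tau J_s^{-1}ds\le C\,\E[\tau-t]$ by Lemma \ref{L:stopped}. The Cauchy--Schwarz inequality gives $\E\int_t^\tau J_sds\ge C^{-1}\E[\tau-t]$. The integrand in \eqref{mono2} is at least $\kappa aJ_s$, and the claim follows.

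In case 2), let $v$ be the direction of $\nabla_xF(t,x,m_t)$ and assume $T\le1$. By interpolation, $\nabla_xF$ is $\frac12$-H\"older in time. Hence the integrand in \eqref{mono2} is at least
\[
\kappa a-Ca\big(\sqrt T+|X_s-x|+a\big)-C|\Theta_s-av|.
\]
Apply Lemma \ref{L:stopped} to $X$ with $\delta=1$, and to $\Theta$ with $\delta=a$. The left-hand side of \eqref{mono2} is then at least $a(\kappa-C\sqrt T-Ca)\E[\tau-t]$, which suffices for $T_0$ and $c_1$ small.

\Step{2} From now on $\lambda=L(t,x,\mu)$ and $0<h\le T-t$. \emph{We show that, for a constant $C_2$,}
\begin{equation}\label{average}
\E\,u^{\lambda+C_2h}(t,X_{t+h},\mu)\ \le\ Ch.
\end{equation}
By Lemma \ref{L:stopped}, $\E\int_t^\tau|F(s,X_s,m_s)-F(t,x,m_t)|ds\le C\,\E[\tau-t]$ for every $\tau$. Therefore $|F(t,x,m_t)-\lambda|\le C$. Since $u^\lambda(t,x,\mu)=0$, the supermartingale property yields
\[
\E\,u^\lambda(t+h,X_{t+h},\P^{t,\mu}_{t+h})\le Ch.
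\]
For $y\in\R^d$, the number $u^\lambda(t+h,y,\P^{t,\mu}_{t+h})$ is also the value of the problem on $[t,T-h]$ with coefficients $(b,\sigma,F)(s+h,\cdot,m_{s+h})$. These differ from the original ones by at most $Ch$. Lemma \ref{L:stopped}, applied to the difference of the two state processes with $\delta=h$, gives for every $\tau\in\Tc_{t,T}$
\[
\E\int_t^{\tau\wedge(T-h)}\big(F(s,X^{t,y,\mu}_s,m_s)-\lambda-C_2h\big)ds\ \le\ u^\lambda(t+h,y,\P^{t,\mu}_{t+h}).
\]
The interval $[T-h,T]$ contributes at most $Ch(1+|y-x|)$. Hence
\[
u^{\lambda+C_2h}(t,y,\mu)\le u^\lambda(t+h,y,\P^{t,\mu}_{t+h})+Ch(1+|y-x|).
\]
Integrating against the law of $X_{t+h}$ proves \eqref{average}.

\Step{3} The variable $\zeta=(X_{t+h}-x)/\sqrt h$ is within $C\sqrt h$, in $L^2$, of a centered Gaussian vector with covariance $\sigma\sigma^T(t,x,\mu)$. That vector has the law of $\sqrt\kappa\,Gv+G'$, where $G$ is a standard normal variable and $G'$ is an independent centered Gaussian vector with bounded covariance. Choose a constant $r_0$ with $\P(|G'|\le r_0-2)\ge\frac12$, and then $A$ with $c_1A\ge C_2+C_0r_0+1$. There are constants $c_2>0$ and $h_0\in(0,1]$, with $A\sqrt{h_0}\le c_1$, such that
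\[
\P(|\zeta-Av|\le r_0)\ge c_2\qquad\text{for }h\le h_0.
\]
On this event, \eqref{shift} and \eqref{mono} give
\[
u^{\lambda+C_2h}(t,X_{t+h},\mu)\ \ge\ u^{\lambda+C_2h+C_0r_0\sqrt h}(t,x+A\sqrt h\,v,\mu)\ \ge\ u^{\lambda-\sqrt h}(t,x,\mu).
\]
As $u\ge0$, \eqref{average} implies $u^{\lambda-\eps}(t,x,\mu)\le C\eps^2$ whenever $\eps^2\le h_0\wedge(T-t)$. For larger $\eps$ we simply have $u^{\lambda-\eps}(t,x,\mu)\le\eps(T-t)\le C\eps^2$.
\end{proof}

\section{The empirical stopping rule}\label{S:emp}

Under (Q), passing from the mean field problem to the $N$-player problem has no more effect than changing the cost by $C/N$, whatever the configuration of the particles.

\begin{Theorem}\label{T:emp}
Suppose that \textnormal{(Q)} holds, that $b,\sigma$ are bounded, and that $b,\sigma,F$ are continuous; this is the case under the hypotheses of Proposition \ref{P:Q}. There is a constant $C$ such that, for all $N$, $\lambda$, $t$ and $\bx\in(\R^d)^N$,
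\begin{equation}\label{sandwich}
u^{\lambda+C/N}_N(t,\bx)\ \le\ u^\lambda(t,x_1,\mu^\bx)\ \le\ u^{\lambda-C/N}_N(t,\bx).
\end{equation}
Moreover, for all $N$ and $\lambda$,
\[
\big|V^\lambda_N-V^\lambda\big|\ \le\ \frac CN,\qquad\qquad0\ \le\ V^\lambda_N-J^\lambda_N(\tau^\emp)\ \le\ \frac C{N^2}.
\]
\end{Theorem}

Since $u^\lambda$ need not be twice differentiable, we replace It\^o's formula with a Lindeberg-type argument.

\begin{Lemma}\label{L:replace}
Suppose that \textnormal{(Q)} holds. Let $\zeta_1,\dots,\zeta_N$ be independent, with laws $\nu_j$ and with $\E|\zeta_j-\E\zeta_j|^2\le a$. Then
\[
\bigg|\E\,u^\lambda\Big(t,\zeta_1,\frac1N\sum_{j=1}^N\delta_{\zeta_j}\Big)-\E\,u^\lambda\Big(t,\zeta_1,\frac1N\sum_{j=1}^N\nu_j\Big)\bigg|\ \le\ \frac{Ca}N.
\]
\end{Lemma}
\begin{proof}
We omit $t$ and $\lambda$. Let $\pi_j=\frac1N(\sum_{i\le j}\delta_{\zeta_i}+\sum_{i>j}\nu_i)$ and $r_j=\Wc_1(\pi_j,\pi_{j-1})$. Then $r_j\le\frac1N\int|\zeta_j-y|\nu_j(dy)$, so $\E[r_j^2]\le2a/N^2$.

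For $j\ge2$, freeze $\zeta_1,\dots,\zeta_{j-1}$ and apply \eqref{taylor} at $(\zeta_1,\pi_{j-1})$. The linear term $\frac1N(\psi(\zeta_j)-\int\psi\,d\nu_j)$ has mean zero. Hence $|\E\,u(\zeta_1,\pi_j)-\E\,u(\zeta_1,\pi_{j-1})|\le Ca/N^2$.

For $j=1$, put $k(y)=u(y,\pi_1)-u(y,\pi_0)$ and $\bar y=\E\zeta_1$. The same argument gives $|\E\,k(\bar y)|\le Ca/N^2$. If $|y-y'|\le r_1$, expand the four terms of $k(y)-k(y')$ at $(y,\pi_0)$. The affine parts cancel, so $|k(y)-k(y')|\le Cr_1^2$. Subdividing the segment from $\bar y$ to $\zeta_1$, we get
\[
|k(\zeta_1)-k(\bar y)|\le Cr_1\big(|\zeta_1-\bar y|+r_1\big),
\]
whose expectation is at most $Ca/N$. Summing over $j$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:emp}]
\textsc{Step} 1. \emph{Proof of \eqref{sandwich}.} Let $\Lc^N$ be the generator of \eqref{particles} and $F^N(t,\bx)=F(t,x_1,\mu^\bx)$. We use two standard facts on the finite-dimensional obstacle problem
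\begin{equation}\label{obstacle}
\max\big\{\partial_tw+\Lc^Nw+F^N-\lambda,\,-w\big\}=0\quad\text{on }[0,T)\times(\R^d)^N,\qquad w(T,\cdot)=0,
\end{equation}
whose coefficients are continuous, and Lipschitz in space (see \cite[Section 8]{EKPPQ}). First, $u^\lambda_N$ is a viscosity solution. Second, among continuous functions of polynomial growth, every viscosity subsolution lies below every viscosity supersolution.

The function $U(t,\bx):=u^\lambda(t,x_1,\mu^\bx)$ is continuous, non-negative, of linear growth, and vanishes at $T$. Fix $(t,\bx)$ with $t<T$ and set $\mu=\mu^\bx$. Let $\hat X^j$ be the process $X^{t,x_j,\mu}$ driven by $W^j$, and $\hat X=(\hat X^1,\dots,\hat X^N)$. The variables $\hat X^j_{t+h}$ are independent, with variances at most $Ch$. By \eqref{mixture}, the average of their laws is $\P^{t,\mu}_{t+h}$. Lemma \ref{L:replace} gives
\begin{equation}\label{consistency}
\big|\E\,U(t+h,\hat X_{t+h})-\E\,u^\lambda(t+h,\hat X^1_{t+h},\P^{t,\mu}_{t+h})\big|\ \le\ \delta h,\qquad\delta:=C/N.
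\end{equation}
The supermartingale property and \eqref{consistency} yield, as $h\to0^+$,
\begin{equation}\label{super}
U(t,\bx)\ \ge\ \E\,U(t+h,\hat X_{t+h})+h\big(F^N(t,\bx)-\lambda-\delta\big)+o(h).
\end{equation}
If $U(t,\bx)>0$, the smallest optimal time $\tau$ for $\hat X^1$ satisfies $\tau>t$ a.s. We use the martingale property up to $\tau\wedge(t+h)$, and the fact that $u^\lambda$ is non-negative and vanishes at time $\tau$. This gives
\[
U(t,\bx)\le\E\int_t^{\tau\wedge(t+h)}\big(F(s,\hat X^1_s,\P^{t,\mu}_s)-\lambda\big)ds+\E\,u^\lambda(t+h,\hat X^1_{t+h},\P^{t,\mu}_{t+h}).
\]
By dominated convergence and \eqref{consistency},
\begin{equation}\label{sub}
U(t,\bx)\ \le\ \E\,U(t+h,\hat X_{t+h})+h\big(F^N(t,\bx)-\lambda+\delta\big)+o(h).
\end{equation}
At the point $(t,\bx)$, the coefficients of $\hat X$ coincide with those of \eqref{particles}. So for every smooth test function $\phi$ with derivatives of polynomial growth,
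\[
\E\,\phi(t+h,\hat X_{t+h})=\phi(t,\bx)+h(\partial_t\phi+\Lc^N\phi)(t,\bx)+o(h).
\]
Hence \eqref{super} shows that $U$ is a viscosity supersolution of \eqref{obstacle} with cost $\lambda+\delta$, and \eqref{sub} shows that it is a viscosity subsolution with cost $\lambda-\delta$. Comparison gives \eqref{sandwich}.

\Step{2} \emph{The values.} Since $u^\lambda_N$ is $T$-Lipschitz in $\lambda$, \eqref{sandwich} implies $|u^\lambda_N-U|\le T\delta$. Lemma \ref{L:replace} with $\zeta_j=\xi^j$, together with \eqref{values}, gives $|V^\lambda_N-V^\lambda|\le C/N$.

\Step{3} \emph{The loss.} By \eqref{sandwich} and (Q), for all $t<T$, $\bx$ and $\lambda$,
\begin{equation}\label{indices}
|L_N(t,\bx)-L(t,x_1,\mu^\bx)|\le\delta,\qquad u^\lambda_N(t,\bx)\le C\big((L_N(t,\bx)-\lambda+2\delta)^+\big)^2.
\end{equation}
We now apply Section \ref{S:index} to the particle system $\mathsf X=(X^{1,N},\dots,X^{N,N})$, so that $\ell$ and $\tau_\lambda$ refer to $L_N$. Then $V^\lambda_N-J^\lambda_N(\tau^\emp)=\Loss_\lambda(\tau^\emp_1)$. Use \eqref{plugin} with $\mathsf L'_s=L(s,X^{1,N}_s,\mu^N_s)$ and $M=\delta$, and then \eqref{time} at $\rho=\tau_{\lambda+\delta}$:
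\[
\Loss_\lambda(\tau^\emp_1)\ \le\ 3\delta\,\E[\tau_{\lambda-2\delta}-\tau_{\lambda+\delta}]\ \le\ 3\,\E\,u^{\lambda-3\delta}_N(\rho,\mathsf X_\rho).
\]
On $\{\rho=T\}$ the last integrand vanishes. On $\{\rho<T\}$ we have $L_N(\rho,\mathsf X_\rho)\le\lambda+\delta$, so by \eqref{indices} it is at most $C(6\delta)^2$.
\end{proof}

\section{Optimality of the rates}\label{S:sharp}

In this section $d=n=1$, $T=1$, $b=0$, $\sigma=1$, $g=0$, $H=\R$, $\varphi(x)=x$, and $\mu_0$ is the standard normal law. Then $m(\mu_s)=0$, while $m^N_s:=m(\mu^N_s)$ is a martingale and $\sqrt N\,m^N_0$ is standard normal.

\begin{Proposition}\label{P:sharp}
\quad
\begin{enumerate}[\upshape1)]
\item There is a non-increasing function $q\colon[0,1]\to[0,1]$ such that, for $f(t,x,m)=q(t)+m$, the set $\Sigma_\alpha$ has Hausdorff dimension $\alpha$ for every $\alpha\in(0,1]$. Moreover, $V^\lambda_N-V^\lambda\ge c/N$ for all $\lambda\in[0,1]$, and $V^\lambda_N-V^\lambda\ge cN^{-1/2}$ for some $\lambda$.
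\item For $f(t,x,m)=x+m$, the hypotheses of Theorem \ref{T:emp} hold and, for all $N\ge2$,
\[
V^0_N-V^0\ge\frac cN,\qquad V^0_N-J^0_N(\tau^\dec)\ge\frac cN,\qquad V^0_N-J^0_N(\tau^\emp)\ge\frac c{N^2}.
\]
\end{enumerate}
\end{Proposition}
\begin{proof}
\emph{Proof of} 1). Let $\pi$ be the image of Lebesgue measure under $q$; any probability measure on $[0,1]$ arises in this way. We have $V^\lambda=\int(y-\lambda)^+\pi(dy)$. The planner may use the $\Fc_0$-measurable time $\inf\{s\,|\,q(s)+m^N_0\le\lambda\}\wedge1$, which earns $\int\E(y+m^N_0-\lambda)^+\pi(dy)$. Since $m^N_0$ is symmetric,
\[
V^\lambda_N-V^\lambda\ \ge\ \int\E\big(m^N_0-|y-\lambda|\big)^+\pi(dy)\ \ge\ \frac c{\sqrt N}\,\pi\big([\lambda-N^{-1/2},\lambda+N^{-1/2}]\big).
\]
For each rational $\beta\in[0,1]$, choose a set $K_\beta\subset[0,1]$ of dimension $\beta$ and a probability measure $\pi_\beta$ on it, such that $\pi_\beta([\lambda-r,\lambda+r])\ge c_\beta r^\beta$ for $\lambda\in K_\beta$ and $r\le1$. We take a point if $\beta=0$, the whole interval if $\beta=1$, and a self-similar Cantor set otherwise. Let $\pi$ be a convex combination of all the $\pi_\beta$ with positive weights. Then $V^\lambda_N-V^\lambda\ge c'_\beta N^{-(1+\beta)/2}$ on $K_\beta$. Thus $K_\beta\subset\Sigma_\alpha$ for $\beta<\alpha$, and the claims follow from this and Theorem \ref{T:ae}.

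\medskip
\noindent\emph{Proof of} 2). Case 1) of Proposition \ref{P:Q} applies. The running reward $X^{1,N}+m^N$ is a Brownian motion with the law of $a_N\bar X^1$, where $a_N=\sqrt{1+3/N}\in[1,2]$. Hence $V^0_N=a_NV^0$. As $V^0>0$, the first bound follows. By translation and Brownian scaling,
\[
L(t,x,\mu)=x+m(\mu)+c_*\sqrt{1-t},\qquad L_N(t,\bx)=x_1+m(\mu^\bx)+c_*a_N\sqrt{1-t},
\]
where $c_*=\sup\{\E\int_0^\tau W^1_sds/\E\tau\ |\ \tau\in\Tc_{0,1},\ \E\tau>0\}$. We have $c_*>0$, as is seen by stopping at $\frac12$ if $W^1_{1/2}<0$ and at $1$ otherwise.

Let $\rho$ be $\tau^\emp_1$ or $\tau^\dec_1$. In both cases $\P(0<\rho<\frac12)\ge c$, uniformly in $N$. We work on this event and write $\mathsf L_s$ for the index $L_N$ along the particle system.

If $\rho=\tau^\emp_1$, then $\mathsf L_\rho=c_*(a_N-1)\sqrt{1-\rho}\ge2\eps$ with $\eps=c/N$. If $\rho=\tau^\dec_1$, then $\mathsf L_\rho\ge m^N_\rho$. Given $\Fc^1_T$, the latter variable is Gaussian, with mean at least $-c_*/N$ and variance at least $(N-1)/N^2$. So $\mathsf L_\rho\ge2\eps$ with $\eps=N^{-1/2}$, with conditional probability at least $c$.

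On $[\rho,\rho+\frac14]$, the process $\mathsf L$ is a Brownian motion with volatility $a_N$ and bounded drift. Started above $2\eps$, it stays above $\eps$ on this interval with probability at least $c\eps$. In both cases, therefore, $\E[\tau^\rho_\eps-\rho]\ge c\eps$. By the supermartingale property and \eqref{time},
\[
\Loss_0(\rho)\ \ge\ \E\,u^0_N(\rho,X^{1,N}_\rho,\dots,X^{N,N}_\rho)\ \ge\ \eps\,\E[\tau^\rho_\eps-\rho]\ \ge\ c\,\eps^2,
\]
which gives the two remaining bounds.
\end{proof}

\end{document}
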